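# Path following for linear complementarity problems with bit complexity nearly linear in log(1/ε)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potra used the Kantorovich Theorem to show that $O(\sqrt n\,\ell)$ exact Newton steps reduce the gap of a monotone linear complementarity problem from $\epsilon_0$ to $\epsilon$, where $\ell=O(\log(\epsilon_0/\epsilon))$. We show that this reduction can be achieved at a bit cost that is nearly linear in $\ell$, rather than quadratic. Let the data be rational, of length $L$, and let a starting point in a fixed wide neighborhood of the central path be given. An exactly feasible point with gap at most $\epsilon$ is then obtained in $O(\sqrt n\,\ell)$ Newton steps and $\tilde O((n^{5/2}+n^\omega)\ell+n^\omega L)$ bit operations, where $\omega$ is an exponent of matrix multiplication.

Monotonicity can be replaced by a maximum-norm form of the $P_*$ condition with a known constant $K$. The number of Newton steps is then $O(\sqrt K\,\ell)$, with no other dependence on $n$, and the bit cost is $\tilde O(n^\omega(\sqrt K\,\ell+L))$.

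**Key words.** Linear complementarity problem – Path following – Kantorovich Theorem – Bit complexity – Sufficient matrix

## 1. Introduction

Potra [14] analyzed path following for the monotone horizontal linear complementarity problem (HLCP) by applying the affine invariant Kantorovich Theorem in a local norm. From a point near the central path with gap $\epsilon_0$, his algorithm reaches gap $\epsilon$ in $O(\sqrt n\,\ell)$ Newton or simplified Newton steps. Here and below
$$\ell=\lceil\log_2(2\epsilon_0/\epsilon)\rceil .$$
The steps are assumed to be exact.

The Newton systems can have condition numbers exponential in $\ell$. The usual finite precision analyses therefore carry a number of bits proportional to $\ell$ through every step, and the total cost is quadratic in $\ell$. This was already so for Karmarkar's method [8].

Later work reduced the dependence on $n$. Kojima, Mizuno and Yoshise [10] need $O(n^3\ell)$ arithmetic operations for monotone problems. For linear programming (LP) the factor $n^3$ has been lowered to the cost of matrix multiplication [17, 1, 18]. Ghadiri, Peng and Vempala [5] proved bit complexity bounds for methods of this kind, and these bounds are again quadratic in $\ell$. The recently announced strongly polynomial algorithms for LP remove the accuracy from the operation count, at the price of a high power of the dimension, which is 50 in [19].

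A second line of work weakens monotonicity. For $P_*(\kappa)$ problems, introduced in [9], the classical bound is $O((1+\kappa)\sqrt n)$ steps for each halving of the gap. Ma, Végh and Vladu [12] improved this to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$.

In this paper we strengthen Potra's theorem in both respects. A strictly feasible starting point is assumed to be given, and $L$ is the bit length of the data together with this point.

1. For monotone problems started in a fixed wide neighborhood, we keep the count $O(\sqrt n\,\ell)$ and use only $\tilde O((n^{5/2}+n^\omega)\ell+n^\omega L)$ bit operations (Theorem 2). When $\ell=O(L)$, the accuracy relevant to exact solution, this is $\tilde O(n^{5/2}L)$. Without fast matrix multiplication it is $\tilde O(n^3L)$.
2. Under condition (2) below, with a known constant $K$, we need $O(\sqrt K\,\ell)$ Newton steps and $\tilde O(n^\omega(\sqrt K\,\ell+L))$ bit operations (Theorem 1). In a fixed wide neighborhood every $P_*(\kappa)$ problem has $K=O((1+\kappa)n)$, and $K$ can be much smaller. For games with discount factor $\sigma$ and a nearly centered start, halving the gap takes $O(1/(1-\sigma))$ steps, against $O(n^{13/8}/(1-\sigma))$ in [12].
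3. For LP started in a fixed wide neighborhood, any solver for well conditioned systems of linear inequalities can take the place of the Newton steps. It is called $O(\ell)$ times, always on $O(\log n)$-bit coefficients (Theorem 3). Thus bit complexity bounds at inverse polynomial accuracy extend to all accuracies with nearly linear dependence on $\ell$.

We do not lower the worst case order $\sqrt n$ of the step count for monotone problems, and our numerical constants are larger than those of [14]. We do not treat initialization or rounding to an exact solution.

Several ideas are borrowed.

- Our scheduling of precision follows the fast Euclidean algorithm [15], whose principle has also been applied to lattice reduction [13]. Repeated low precision solves for LP appear in iterative refinement [6].
- The use of a weighted norm in which Newton's method converges independently of the handicap is due to [12]. Our construction of the weights is different.
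- Lazy updating of the scaling goes back to [8, 17]. We use the dyadic schedule described in [11].

Section 2 describes the problem and the algorithm. Section 3 constructs the local norm and analyzes a rounded Newton step. Section 4 shows how to maintain the Newton systems at low average precision. The complexity bounds are proved in Section 5.

Products, quotients and inequalities of vectors are componentwise, and $e$ is the vector of ones. For a matrix, $\|\cdot\|$ is the largest absolute row sum. The symbol $\tilde O$ hides factors polylogarithmic in $n,K,\ell,L$. We fix $\omega\in[2,3]$ such that $n\times n$ matrices with $p$-bit integer entries can be multiplied in $\tilde O(n^\omega p)$ bit operations. One may take $\omega=3$, or $\omega=2.38$ by [2]. A *floating point* number has a binary exponent and a mantissa of $O(\log(2nK))$ bits.

## 2. The linear complementarity problem

Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the HLCP asks for $z=(x,s)$ with
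$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0. \tag{1}$$
Write $\mathcal A=\{(x,s):Qx+Rs=b\}$ and $\mathcal W=\{(u,v):Qu+Rv=0\}$. The problem is $P_*(\kappa)$ if
$$(1+4\kappa)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i<0}u_iv_i\ge0\qquad\text{for all }(u,v)\in\mathcal W .$$
It is monotone if this holds with $\kappa=0$. It is skew-symmetric, as in LP, if $u^Tv=0$ on $\mathcal W$.

Let $z^0\in\mathcal A$ be positive, and put $w^0=x^0s^0$ and $\epsilon_0=e^Tw^0$. Let $0<\epsilon\le\epsilon_0/2$. Our standing assumption is that an integer $K\ge1$ is known for which
$$-\min_i\frac{u_iv_i}{w^0_i}\ \le\ K\max_i\frac{u_iv_i}{w^0_i}\qquad\text{for all }(u,v)\in\mathcal W. \tag{2}$$

For a $P_*(\kappa)$ problem the maximum in (2) is nonnegative, and the positive products sum to at most $\epsilon_0$ times this maximum. Hence (2) holds whenever $K\ge(1+4\kappa)\epsilon_0/\min w^0$. In particular, suppose that $z^0$ lies in the wide neighborhood
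$$\min w^0\ge\gamma\,\epsilon_0/n,\qquad\gamma\in(0,1]\text{ fixed}. \tag{3}$$
Then we may take $K=\lceil(1+4\kappa)n/\gamma\rceil$. The starting points of [14] satisfy (3), by Corollary 3 of that paper.

The constant $K$ need not grow with $n$. For the problems arising from discounted turn-based games [7], $\mathcal W$ consists of the pairs
$$u=E(I-\sigma P_1)t,\qquad v=E(I-\sigma P_2)t,\qquad t\in\mathbb R^n,$$
where $P_1,P_2$ are stochastic, $E$ is a diagonal sign matrix and $0<\sigma<1$. At an index maximizing $|t_i|$ we have $u_iv_i\ge(1-\sigma)^2\|t\|_\infty^2$. At every index, $-u_iv_i\le(u_i-v_i)^2/4\le\|t\|_\infty^2$. Thus $K=O((1-\sigma)^{-2})$ if $\max w^0/\min w^0$ is bounded.

From now on we use $x/x^0$ and $s/s^0$ as variables and keep the same letters. Then $z^0=e$, condition (2) reads $-\min uv\le K\max uv$, and the original gap is $(w^0)^T(xs)$. For $z=(x,s)>0$ put
$$\mathcal W_z=\{h=(\xi,\eta):zh\in\mathcal W\},\qquad \rho(z)=\frac{\max xs}{\min xs},\qquad\Gamma(z)=\sqrt{4+6K\rho(z)}.$$

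**Lemma 1.** *Let $z>0$ and $d',d''\in[\frac12,\frac32]^n$. For each $r\in\mathbb R^n$ there is a unique $h\in\mathcal W_z$ with $d'\xi+d''\eta=r$, and $\|h\|_\infty\le\Gamma(z)\|r\|_\infty$.*

*Proof.* Let $h\in\mathcal W_z$, $r=d'\xi+d''\eta$ and $t=\|r\|_\infty$. Then $\xi_i\eta_i\le r_i^2/(4d_i'd_i'')\le t^2$ for all $i$. By (2), $-\xi_i\eta_i\le K\rho(z)t^2$. Since $(d_i'\xi_i)^2\le r_i^2-2d_i'd_i''\xi_i\eta_i$, we get $\xi_i^2\le\Gamma(z)^2t^2$, and likewise for $\eta_i$. In particular $h\mapsto r$ is injective. It is bijective because $\dim\mathcal W_z\ge n$. □

We write $h=T_zr$ for the solution with $d'=d''=e$.

**Lemma 2.** *Let $z,\bar z\in\mathcal A$ be positive, with all components of $xs$ and $\bar x\bar s$ in $[\mu_1,\mu_2]$, where $\mu_1>0$. Then $\bar z/z\le4K\mu_2/\mu_1$.*

*Proof.* For $(u,v)=\bar z-z$ we have $uv=xs+\bar x\bar s-(\bar xs+x\bar s)\le2\mu_2$. By (2), $\bar xs+x\bar s\le2\mu_2+2K\mu_2$. Now divide by $xs$. □

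Let
$$F_\tau(z)=\begin{bmatrix}xs-\tau e\\Qx+Rs-b\end{bmatrix}.$$
By Lemma 1 the Jacobian $F'(z)$ is nonsingular for $z>0$. Let $H$ be the least power of two with $H\ge11\sqrt K$, and set
$$\theta=\frac1{16H},\qquad\nu=\frac1{1024H},\qquad N=\frac{2\ell}\theta .$$

**ALGORITHM 1**

Set $z^0=y^0=e$ and $\tau_0=1$. For $k=0,\dots,N-1$:

1. Choose a floating point number $\tau_{k+1}$ with $(1-\theta)\tau_k\le\tau_{k+1}\le(1-\theta/2)\tau_k$.
2. Compute a floating point vector $z^{k+1}$ with $\|z^{k+1}/y^{k+1}-e\|_\infty\le\nu$, where
$$y^{k+1}=z^k-F'(z^k)^{-1}F_{\tau_{k+1}}(z^k).$$

Return a point $z\in\mathcal A$ with $\|z/y^N-e\|_\infty\le1/10$.

The exact Newton points $y^k$ belong to $\mathcal A$ but are never formed. The stored points $z^k$ are in general infeasible.

## 3. A local norm for the Kantorovich Theorem

The norm defined here is used only in the analysis. Fix $z>0$, and let $\Phi$ be a matrix with $2n$ rows and any finite number of columns. Let $\lambda_i(\Phi)$ be the Euclidean norm of row $i$ of $T_z^T\Phi$. Let $\beta_i(\Phi)^2$ be the sum of the squared Euclidean norms of rows $i$ and $n+i$ of $\Phi$. Define
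$$\chi(\Phi)=\frac12\sum_{i=1}^n\frac{\beta_i(\Phi)^2}{\lambda_i(\Phi)},\qquad\Lambda_z=\{\lambda(\Phi):\chi(\Phi)\le1\},$$
with $0/0=0$ and $t/0=\infty$ for $t>0$. Both $\lambda$ and $\chi$ are positively homogeneous of degree one. For $r\in\mathbb R^n$ and $h=(\xi,\eta)\in\mathbb R^{2n}$ put
$$|r|_z=\sup_{\lambda\in\Lambda_z}\sum_i\lambda_i|r_i|,\qquad\|h\|_z^2=\sup_{\lambda\in\Lambda_z}\frac12\sum_i\lambda_i(\xi_i^2+\eta_i^2).$$

If $e_i$ is a unit coordinate vector, the single column $\Phi=(e_i,e_i)$ has $\lambda=e_i$ and $\chi=1$. Together with $2|\xi_i\eta_i|\le\xi_i^2+\eta_i^2$, this gives
$$\|r\|_\infty\le|r|_z,\qquad\xi_i^2+\eta_i^2\le2\|h\|_z^2,\qquad|\xi\eta|_z\le\|h\|_z^2. \tag{4}$$
The next lemma shows in particular that both suprema are finite.

**Lemma 3.** *For every $r$ we have $|r|_z\le\pi\Gamma(z)\|r\|_\infty$.*

*Proof.* Let $\phi=(\phi',\phi'')\in\mathbb R^{2n}$ and $\psi=T_z^T\phi$. Choose $t',t''\in[-\frac12,\frac12]^n$ such that
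$$|\phi'-t'\psi|=(|\phi'|-|\psi|/2)_+,\qquad|\phi''-t''\psi|=(|\phi''|-|\psi|/2)_+ .$$
Let $h\in\mathcal W_z$ solve $(e-t')\xi+(e-t'')\eta=\operatorname{sign}\psi$. Since $\phi^Th=\psi^T(\xi+\eta)$, we have
$$\|\psi\|_1=(\phi'-t'\psi)^T\xi+(\phi''-t''\psi)^T\eta .$$
Lemma 1 yields
$$\|\psi\|_1\le\Gamma(z)\sum_i\big[(|\phi_i'|-|\psi_i|/2)_++(|\phi_i''|-|\psi_i|/2)_+\big]. \tag{5}$$

Let $g$ be a standard Gaussian vector of dimension at least two, and let $a$ and $c\ne0$ be fixed vectors. The projection of $g$ on a plane containing $a$ and $c$ has mean length $\sqrt{\pi/2}$. Its angle $\vartheta$ with $c$ is uniform and independent of its length, and $\Pr(|\cos\vartheta|\le t)\le t$. Therefore
$$\mathbb E\big(|a^Tg|-\tfrac12|c^Tg|\big)_+\le\sqrt{\frac\pi2}\int_0^{\|a\|_2}\Pr\big(\tfrac12\|c\|_2|\cos\vartheta|\le t\big)\,dt\le\sqrt{\frac\pi2}\,\frac{\|a\|_2^2}{\|c\|_2}.$$

Now let $\chi(\Phi)\le1$, and append a zero column to $\Phi$ if necessary. Take expectations in (5) with $\phi=\Phi g$. Indices with $\lambda_i=0$ have $\beta_i=0$ and contribute nothing. We obtain
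$$\sqrt{2/\pi}\,\sum_i\lambda_i\le\Gamma(z)\sqrt{\pi/2}\cdot2\chi(\Phi).$$
Hence $\sum_i\lambda_i\le\pi\Gamma(z)$, which proves the claim. □

**Lemma 4.** *For every $r$ we have $\|T_zr\|_z\le|r|_z$.*

*Proof.* Let $h=T_zr$, $\chi(\Phi)\le1$ and $\lambda=\lambda(\Phi)$. Put $t^2=\frac12\sum_i\lambda_i(\xi_i^2+\eta_i^2)$, and assume $t>0$. Append to $\Phi$ the column $\phi=(\lambda\xi,\lambda\eta)/t$. The new matrix $\bar\Phi$ satisfies $\lambda(\bar\Phi)\ge\lambda$ and $\lambda(\bar\Phi)\ge|T_z^T\phi|$.

The first inequality gives $\chi(\bar\Phi)\le\chi(\Phi)+1\le2$, so $\lambda(\bar\Phi)/2\in\Lambda_z$. The second then gives $2t=\phi^TT_zr\le2|r|_z$. □

For $h^\circ=(\xi^\circ,\eta^\circ)$, Lemma 4 and the Cauchy inequality give $\|T_z(\xi\eta^\circ+\eta\xi^\circ)\|_z\le2\|h\|_z\|h^\circ\|_z$. So in this norm the affine invariant Lipschitz constant of the Kantorovich Theorem is at most 2, whatever the value of $K$. By Lemma 3, $K$ enters only through the length of the first step. We next compare the norms at neighboring points.

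**Lemma 5.** *If $\|h\|_z\le\delta<\sqrt2-1$, then $z^+=z(e+h)$ is positive, and for every $r$*
$$|r|_{z^+}\le\big(1-(1+\sqrt2)\delta\big)^{-2}|r|_z .$$

*Proof.* Positivity follows from (4). The relation $\psi=T_z^T\phi$ means that $(\psi-\phi',\psi-\phi'')$ is orthogonal to $\mathcal W_z$. Moreover $\mathcal W_{z^+}=\mathcal W_z/(e+h)$. Hence, if $\psi=T_{z^+}^T\phi_+$, then $\psi=T_z^T\phi$ for
$$\phi=\frac{\phi_++(\xi\psi,\eta\psi)}{e+h}.$$

Let $\Phi_+$ satisfy $\chi\le1$ at $z^+$, and transform each of its columns in this way. The resulting matrix $\Phi$ has the same vector $\lambda$ at $z$, and
$$(1-\sqrt2\delta)\beta_i(\Phi)\le\beta_i(\Phi_+)+\lambda_i\sqrt{\xi_i^2+\eta_i^2}.$$
Thus $\chi(\Phi)$ is finite. By homogeneity, $\frac12\sum_i\lambda_i(\xi_i^2+\eta_i^2)\le\delta^2\chi(\Phi)$. Minkowski's inequality now gives
$$(1-\sqrt2\delta)\sqrt{\chi(\Phi)}\le1+\delta\sqrt{\chi(\Phi)} .$$
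Therefore $(1-(1+\sqrt2)\delta)^2\lambda\in\Lambda_z$. □

**Proposition 1.** *However long Algorithm 1 is run, the points $y^k$ are positive. If $w^k$ is the vector of complementarity products of $y^k$, then*
$$|\tau_k/w^k-e|_{y^k}\le\frac1{24},\qquad\text{and hence}\qquad\frac{24}{25}\tau_k\le w^k\le\frac{24}{23}\tau_k . \tag{6}$$

In this statement and its proof, the products are taken in the scaled variables, so they equal $e$ at $k=0$.

*Proof.* The claim is clear for $k=0$. Assume it for $y=y^k$, with products $w$. Then $\rho(y)\le1.1$, so $\Gamma(y)\le3.3\sqrt K$. Lemma 3 gives $|\cdot|_y\le H\|\cdot\|_\infty$. Write $\tau_{k+1}=(1-t)\tau_k$ and
$$r=\tau_{k+1}/w-e=(1-t)(\tau_k/w-e)-te. \tag{7}$$
Then $|r|_y\le\frac1{24}+\frac1{16}$.

Let $z^k=y(e+\zeta)$ with $\zeta=(\zeta',\zeta'')$, and let $y^{k+1}=y(e+h)$, so that $h\in\mathcal W_y$. Dividing the first block of the Newton system by $w$ gives
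$$(e+\zeta'')(e+\xi)+(e+\zeta')(e+\eta)=\tau_{k+1}/w+(e+\zeta')(e+\zeta'').$$
That is, $h=T_y(r+f)$ with $f=\zeta'\zeta''-\zeta''\xi-\zeta'\eta$.

By (4), $\|f\|_\infty\le\nu(\nu+2\|h\|_y)$, so $|f|_y\le(\nu+2\|h\|_y)/1024$. By Lemma 4, $\|h\|_y\le|r|_y+|f|_y$. These inequalities imply
$$\|f\|_\infty\le\nu,\qquad|f|_y\le10^{-3},\qquad\|h\|_y\le|r+f|_y\le1/9 . \tag{8}$$
So $y^{k+1}>0$, and $(e+\xi)(e+\eta)=e+r+f+\xi\eta\ge71/81$. Also
$$\frac{\tau_{k+1}}{w^{k+1}}-e=-\frac{f+\xi\eta}{(e+\xi)(e+\eta)} . \tag{9}$$
By (4) and Lemma 5, the norm of (9) at $y^{k+1}$ is at most
$$\frac{81}{71}\Big(10^{-3}+\frac1{81}\Big)\Big(1-\frac{1+\sqrt2}9\Big)^{-2}<0.03<\frac1{24}. \qquad\square$$

Below, $w^0$ again denotes the original products $x^0s^0$.

## 4. Some technical results

Proposition 1 shows that the iterates need only short mantissas. It remains to compute them without returning to high precision at every step.

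Let $z>0$, not necessarily feasible. By Lemma 1 there is a unique $n\times(n+1)$ matrix $M(z)=[U,c]$, which we call the *tableau* at $z$, such that $\mathcal A$ consists of the points $z(\hat x,\hat s)$ with
$$\hat x=Ua+c,\qquad\hat s=a-\hat x,\qquad a\in\mathbb R^n. \tag{10}$$
The Newton point from $z=(x,s)$ with target $\tau$ is given by $a=e+\tau/(xs)$.

The matrix $U$ is the upper half of $T_z$. Suppose that $\|z/y-e\|_\infty\le1/400$ for some positive $y\in\mathcal A$. Applying (10) to $y$ bounds $c$, and we get
$$\|M(z)\|\le\Gamma(z)+\tfrac{400}{399}\big(1+2\Gamma(z)\big). \tag{11}$$

The next lemma shows that the precision lost in a change of base point is controlled by the distance moved, and not by the conditioning of $F'(z)$.

**Lemma 6.** *Let $z^+=z(d',d'')$, with all components of $d',d''$ in $[1/\Delta,\Delta]$, and let $D',D''$ be the corresponding diagonal matrices. If $M(z)=[U,c]$, then*
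$$M(z^+)=G^{-1}[UD'',c],\qquad G=(I-U)D'+UD''. \tag{12}$$
*Suppose that $\|M(z^+)\|\le H$ with $H\ge1$. Replace $M(z)$ in (12) by a matrix at distance $\delta\le1/(6H\Delta^2)$. Then the resulting matrix $\tilde G$ satisfies $\|\tilde G^{-1}\|\le6H\Delta$, and the error in $M(z^+)$ is at most $12H^2\Delta^2\delta$.*

*Proof.* Relative to $z^+$, the set $\mathcal A$ has the equation $(I-U)D'\hat x-UD''\hat s=c$. Substitute (10) with $M(z^+)=[U^+,c^+]$. This gives $GU^+=UD''$ and $Gc^+=c$, and therefore $G(I-U^+)=(I-U)D'$. It follows that $G$ is invertible, with
$$G^{-1}=(I-U^+)(D')^{-1}+U^+(D'')^{-1},\qquad\|G^{-1}\|\le3H\Delta .$$

Let $[E,f]$ be the perturbation of $M(z)$. Then $\tilde G-G=E(D''-D')$ has norm at most $\Delta\delta$, so $\|\tilde G^{-1}\|\le6H\Delta$. The error in (12) equals
$$\tilde G^{-1}\big([ED'',f]-E(D''-D')M(z^+)\big),$$
and the second factor has norm at most $2H\Delta\delta$. □

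The following form of Strassen's block inversion [16] is known in substance [3]. We include the argument because we need a cost nearly linear in $p$ even when the condition number is exponential in $p$.

**Lemma 7.** *Let $G$ have order $m$, with $\|G\|,\|G^{-1}\|\le2^p$ and $p\ge\log_2(2m)$. From $O(p)$ binary places of its entries one can compute $G^{-1}$ within $2^{-p}$ in $\tilde O(m^\omega p)$ bit operations.*

*Proof.* Round $G$ to $O(p)$ places and use $G^{-1}=(G^TG)^{-1}G^T$. It then suffices to invert a symmetric dyadic matrix $S$ with spectrum in $[2^{-q},2^q]$, within $2^{-t}$ in spectral norm, where $q,t=O(p)$.

Split $S$ into blocks of half the order. The block $S_{11}$ and its Schur complement $\Sigma$ have spectra in the same interval. Put $t'=t+C(q+1)$, with $C$ a large absolute constant, and compute $S_{11}^{-1}$ recursively within $2^{-t'}$. From it form a symmetric, rounded approximation of $\Sigma$ with error at most $2^{2q+1-t'}$. Its spectrum lies in $[2^{-q-1},2^{q+1}]$. Inverting it recursively within $2^{-t'}$ gives $\Sigma^{-1}$ within $2^{4q+3-t'}$.

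The blocks of $S^{-1}$ are sums of at most two products, each with at most five factors among $S_{11}^{-1}$, $S_{12}$, $S_{12}^T$ and $\Sigma^{-1}$. So they are obtained, and can be rounded, within $2^{-t}$.

Each call makes two recursive calls and $O(1)$ matrix products. The depth is $O(\log(2m))$, so all numbers have $O(p\log(2m))$ bits. □

Let $J=\lceil\log_2N\rceil$. For $1\le k<N$ let $2^{j(k)}$ be the largest power of two dividing $k$, and call $k^-=k-2^{j(k)}$ the *parent* of $k$. With the convention $j(0)=J$ we have $j(k^-)>j(k)$. Put
$$p_j=(j+1)\log_2(2nH)+\theta2^j .$$
At most $N/2^j$ indices $k\ge1$ have $j(k)=j$. Hence
$$\sum_{k=1}^{N-1}p_{j(k)}\le4N\log_2(2nH)+N\theta J . \tag{13}$$
In the next proposition the parameters $N\ge2$, $H\ge2$ and $\theta\in(0,1]$ are arbitrary.

**Proposition 2.** *Let $z^0=e,z^1,\dots,z^{N-1}$ be positive floating point vectors, presented one at a time, such that*
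$$\|M(z^k)\|\le H,\qquad z^k/z^{k'}\le H^24^{\theta|k-k'|}\qquad\text{for all }k,k'. \tag{14}$$
*Let $\delta_0=(2nH)^{-C_0}$ with $C_0\ge1$ fixed, and let $M(e)$ be known to $O(p_J)$ places. Then, on receiving $z^k$, one can compute $M_k$ with $\|M_k-M(z^k)\|\le\delta_0$.*

*For $k\ge1$ this takes one matrix inversion with $O(p_{j(k)})$-bit data, and $\tilde O(n^2m^{\omega-2}p_{j(k)})$ bit operations. Here $m\in[1,n]$ bounds the number of pairs $(x_i,s_i)$ in which $z^k$ and $z^{k^-}$ differ.*

*Proof.* Define
$$\Delta_j=H^24^{\lceil\theta2^j\rceil},\qquad\delta_{j+1}=\frac{\delta_j}{64H^2\Delta_j^2}.$$
Summing logarithms gives $\log_2(1/\delta_{j+1})=O(p_j)$. We maintain the stronger bound $\|M_k-M(z^k)\|\le\delta_{j(k)}$. For $k=0$ it holds by hypothesis.

Let $j=j(k)$. The matrix $M_{k^-}$ has error at most $\delta_{j+1}$. Truncate it to $O(p_j)$ places, keeping its error at most $2\delta_{j+1}$. Apply (12) to pass from $z^{k^-}$ to $z^k$. By Lemma 6, exact evaluation would give an error at most $24H^2\Delta_j^2\delta_{j+1}<\delta_j/2$. It therefore suffices to evaluate (12) within $\delta_j/2$.

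The matrix $\tilde G$ agrees with $I$ outside a set $\mathcal I$ of $m$ columns. So it is block triangular, and the inverse of $\tilde G_{\mathcal I\mathcal I}$ is a submatrix of $\tilde G^{-1}$. Both $\tilde G$ and its inverse have norm $2^{O(p_j)}$, so Lemma 7 applies to $\tilde G_{\mathcal I\mathcal I}$. The rest of the evaluation takes $O((n/m)^2)$ products of $m\times m$ matrices with $O(p_j)$-bit entries. □

## 5. Polynomial complexity

**Theorem 1.** *Assume (2). Then Algorithm 1 returns a strictly feasible point with gap at most $\epsilon$ after $N\le704\sqrt K\,\ell$ Newton steps. For rational data it can be implemented in*
$$\tilde O\big(n^\omega(\sqrt K\,\ell+L)\big)$$
*bit operations. Apart from the initial and final computations, there is at most one matrix inversion per step, and the inverted matrices have entries of average length $O(\log(2nK\ell))$.*

*Proof.* We have $N=32H\ell$ with $H<22\sqrt K$, and $\tau_N\le\exp(-N\theta/2)\le2^{-\ell}$. By (6) the output is positive, and its gap is at most $1.21\cdot\frac{24}{23}\tau_N\epsilon_0\le\epsilon$.

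*The initial tableau.* In the original variables, clear the denominators of $F'(z^0)$ row by row. By Hadamard's inequality the determinant and the cofactors have $\tilde O(L)$ bits. Chinese remaindering [4] gives the exact inverse in $\tilde O(n^\omega L)$ bit operations. This yields $M(e)$ exactly, and then to $O(p_J)=\tilde O(\ell)$ places.

*The later tableaux.* Consider any points $\bar z^k$ with
$$\|\bar z^k/y^k-e\|_\infty\le1/400 . \tag{15}$$
By (6), $\rho(\bar z^k)\le1.1$ and $\Gamma(\bar z^k)\le3.3\sqrt K$. Then (11) gives $\|M(\bar z^k)\|\le11\sqrt K\le H$.

For $k'\le k$, Lemma 2 and (6) bound both $\bar z^k/\bar z^{k'}$ and $\bar z^{k'}/\bar z^k$ by $5K\tau_{k'}/\tau_k$. This is at most $H^24^{\theta(k-k')}$, because $1-\theta\ge4^{-\theta}$. Thus (15) implies (14).

In particular Proposition 2 applies to the iterates $z^k$, with $m=n$. Since $N\theta=2\ell$, inequality (13) gives the stated average length and a total cost of $\tilde O(n^\omega N)$.

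*The Newton steps.* At $z^k=(x,s)$, the vector $a=e+\tau_{k+1}/(xs)$ has components in $[1,3]$. By (4) and (8), $y^{k+1}/z^k\ge0.8$. Take $C_0$ large and evaluate (10) with $M_k$, using $O(\log(2nK))$ bits. This gives $z^{k+1}$ with relative error at most $\nu$, at cost $\tilde O(n^2)$.

*The output.* By Lemma 2, the components of $y^N$ lie between $2^{-q}$ and $2^q$ for some $q=O(\ell+\log(2nK))$. Apply Lemmas 6 and 7 once more, passing directly from $e$ to $z^{N-1}$. This gives $y^N=(x,s)$ to $O(q)$ places at cost $\tilde O(n^\omega\ell)$.

Choose a dyadic vector $a$ with $\|a-x-s\|_\infty\le2^{-q}/(20H)$, and evaluate (10) exactly with the tableau $M(e)$. The result lies in $\mathcal A$ and differs from $y^N$ by at most $2^{-q}/10$ in each component. This evaluation costs $\tilde O(n^2(L+\ell))$. □

**Corollary 1.** *Under (3), a $P_*(\kappa)$ problem with known $\kappa$ needs $\tilde O(n^{\omega+1/2}\sqrt{1+\kappa}\,\ell+n^\omega L)$ bit operations. A game problem as in Section 2, with $\max w^0/\min w^0$ bounded, needs $O(\ell/(1-\sigma))$ Newton steps.*

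For monotone problems the dependence on $n$ can be reduced.

**Theorem 2.** *Let the HLCP be monotone with rational data, and assume (3). Then a strictly feasible point with gap at most $\epsilon$ can be computed in $O(\sqrt n\,\ell)$ Newton steps and*
$$\tilde O\big((n^{5/2}+n^\omega)\,\ell+n^\omega L\big)$$
*bit operations.*

*Proof.* Take $K=\lceil n/\gamma\rceil$. Put $\|r\|_0^2=\sum_iw_i^0r_i^2/\epsilon_0$ and $\|h\|_0^2=\|\xi\|_0^2+\|\eta\|_0^2$. Then $\|r\|_0\le\|r\|_\infty\le\|r\|_2\le\sqrt K\|r\|_0$. Monotonicity says that $\sum_iw_i^0x_is_i\xi_i\eta_i\ge0$ on $\mathcal W_z$. Hence
$$\|T_zr\|_0\le1.05\,\|r\|_0\qquad\text{if }\rho(z)\le1.1. \tag{16}$$

We first bound the steps in the Euclidean norm. In the notation of Proposition 1, let $b_k=\|r+f\|_0$ at step $k$. By (4) and (8),
$$|\xi_i\eta_i|\le\tfrac{\sqrt2}{18}\sqrt{\xi_i^2+\eta_i^2},$$
so (16) gives $\|\xi\eta\|_0\le0.083\,b_k$. Now (7)–(9) give $b_{k+1}\le0.1\,b_k+\theta+3\nu$, and $b_0\le\theta+\nu$. Thus $b_k\le1.2\,\theta$ and $\|h\|_2\le2\theta\sqrt K<1$. Since $\nu\sqrt{2n}<1$ as well,
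$$\|\log(z^{k+1}/z^k)\|_2=O(1). \tag{17}$$

Define base points $\bar z^k$ as follows, starting with $\bar z^0=e$. In each component where $|z^k/z^{k^-}-1|>1/(500J)$, let $\bar z^k$ agree with $z^k$. In the other components let it agree with $\bar z^{k^-}$.

An index has at most $J$ ancestors. So each component of $z^k/\bar z^k$ is a product of at most $J$ factors within $1/(500J)$ of one. Hence (15) holds, and we apply Proposition 2 to the points $\bar z^k$.

By (17), an index with $j(k)=j$ has $m=O(\min\{n,4^jJ^2\})$. Also $N=O(\sqrt n\,\ell)$ and $p_j=\tilde O(1+2^j/\sqrt n)$. The total cost of these indices is therefore
$$\tilde O\Big(\frac{\sqrt n\,\ell}{2^j}\;n^2\min\{n,4^j\}^{\omega-2}\Big(1+\frac{2^j}{\sqrt n}\Big)\Big).$$
For $2^j\le\sqrt n$ this is $\tilde O(\ell n^{5/2}2^{j(2\omega-5)})$, which is $\tilde O((n^{5/2}+n^\omega)\ell)$. For $2^j>\sqrt n$ it is $\tilde O(n^\omega\ell)$. There are only $J$ values of $j$.

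It remains to compute the Newton step from the tableau $[U,c]$ at $\bar z^k$. Let $(d',d'')=z^k/\bar z^k$. By (12) we must solve
$$G\hat x=UD''a+c,\qquad G=I+(I-U)(D'-I)+U(D''-I).$$
By Lemma 6 with $\Delta=2$, using $O(\log(2n))$ places of $M_k$ in this system is accurate enough when $C_0$ is large. By (16), the operator norm of $G-I$ induced by $\|\cdot\|_0$ is below $0.01$. That of $\tilde G-I$ is then below $1/2$.

Consequently Richardson's iteration halves the error in each sweep, and rounding errors accumulate only as a geometric series. It suffices to make $O(\log(2n))$ sweeps with $O(\log(2n))$-bit numbers. Each Newton step thus costs $\tilde O(n^2)$. The initial and final computations are those of Theorem 1. □

In the skew-symmetric case the gap is affine on $\mathcal A$. Proposition 2 can then be combined with any low accuracy LP solver, such as those whose bit complexity is studied in [5].

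**Theorem 3.** *Suppose that, for some $\omega'$ and every fixed $C$, the following problem can be solved in $\tilde O(m^{\omega'})$ bit operations. One is given $m$ linear inequalities in at most $m$ unknowns, with integer data bounded by $m^C$. Their solution set lies in a cube of radius $m^C$ about the origin and contains a ball of radius $m^{-C}$. A solution is to be found.*

*Then, for a skew-symmetric HLCP with rational data satisfying (3), a strictly feasible point with gap at most $\epsilon$ can be computed in*
$$\tilde O\big((n^{\omega'}+n^\omega)\,\ell+n^\omega L\big)$$
*bit operations.*

*Proof.* Take $K=\lceil n/\gamma\rceil$ and write $\langle x,s\rangle=(w^0)^T(xs)/\epsilon_0$. Call a positive point of $\mathcal A$ *$\tau$-good* if $xs\ge\tau/5$ and $\langle x,s\rangle\le2\tau$. Its products are then at most $2K\tau$.

We construct $2^{-k}$-good points $y^k$ for $k\le N:=\ell+1$, starting from $y^0=e$. We store floating point approximations $z^k$ with relative error $(2n)^{-C_1}$, where $C_1$ is a large constant. By Lemma 2 and (11), such points satisfy (14) with $\theta=1/2$ and some $H=O(K)$. Proposition 2 and (13) supply their tableaux at total cost $\tilde O(n^\omega\ell)$.

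Let $y^k=(\bar x,\bar s)$, $z^k=(x,s)$, $\tau=2^{-k-1}$ and $\Delta=100K^2$. Parametrize $(x',s')=z^k(\hat x,\hat s)\in\mathcal A$ by $a$, as in (10). Consider the linear inequalities
$$0\le a\le8\Delta,\qquad\frac1{2\Delta}\le\hat x,\hat s\le2\Delta,\qquad t\hat x+\frac{\hat s}t\ge\sqrt{\frac\tau{xs}},$$
$$\frac{\langle x',\bar s\rangle+\langle\bar x,s'\rangle-\langle\bar x,\bar s\rangle}\tau\le2,$$
where $t$ ranges over the powers of two in $[1/(4\Delta),4\Delta]$. There are $O(n\log(2n))$ of them.

Every solution is $\tau$-good. Indeed, by skew-symmetry the last numerator equals $\langle x',s'\rangle$. Also, choosing $t$ within a factor $\sqrt2$ of $\sqrt{\hat s_i/\hat x_i}$ gives $x_i's_i'\ge\tau/4.5$.

By Proposition 1, some positive point of $\mathcal A$ has all its products in $[0.95\tau,1.05\tau]$. By Lemma 2, its coordinates $\hat x,\hat s$ lie in $[1/\Delta,\Delta]$. It therefore satisfies all the inequalities with slack at least $\alpha=(2n)^{-O(1)}$, where the exponent does not depend on $C_1$.

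The coefficients of the system are bounded by $(2n)^{O(1)}$. By the choice of $C_0$ and $C_1$, they can be computed from $M_k$ and $z^k$ to any prescribed inverse polynomial accuracy. Round them to $O(\log(2n))$ places, and tighten each inequality by $\alpha/2$. The solution set of the new system is polynomially bounded and contains a ball of inverse polynomial radius. Each of its points satisfies the exact system, even after rounding to $O(\log(2n))$ places.

One call of the solver therefore gives a vector $a$ that defines $y^{k+1}$. Evaluating (10) with $M_k$ gives $z^{k+1}$ to the required accuracy, if $C_0$ is large compared with $C_1$. The initial and final computations are those of Theorem 1. The output has gap at most $1.21\cdot2^{-\ell}\epsilon_0\le\epsilon$. □
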